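# When Is the Worst Uncertainty Linear? Ultimate Bounds of High-Gain PID Control with Gain Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain mapping reduces PID tuning to the choice of one time constant $T$, and the tracking error of a second-order plant is then ultimately of order $T$. Two questions remain. One is the exact size of this error under nonlinear uncertainty. The other is whether a nonlinear uncertainty can do more harm than every linear one with the same slope bounds. We consider plants whose slopes in position and velocity lie in given bounded intervals, whose control gain is at least $g>0$, and whose uncertainty changes at rate at most $W$ along the reference. For all sufficiently small $T$, we prove that the worst case is linear if and only if the damping is linear and known, or a certain gain triple has three preimages under the mapping, counted with multiplicity. With three preimages, the worst-case ultimate bound is exactly $W/(gK_I)$. With known linear damping, it is exactly $W$ times the peak gain of one linear loop. Otherwise a nonlinear plant is strictly worse, by a relative amount at most $O(T)$. We also give two non-asymptotic criteria for the bound $W/(gK_I)$, one for overdamped nominal designs and one for plants that are nonlinear in position only.

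## I. INTRODUCTION

A PID controller can be read as a nominal PD controller plus a disturbance estimator with time constant $T$. Zhu, Yu and Liu [1] express this by a gain mapping. For uncertainties that are linear in position, velocity and input, they obtain an ultimate error bound proportional to $T$, with an unspecified coefficient. They also observe that a cubic equation decides how many preimages a gain triple has. This leaves two issues for a designer. One is whether the linear uncertainty model covers the worst case. The other is whether the number of preimages says anything about the closed loop.

The mapping appears earlier in Zhong, Huang and Guo [2], who prove an $O(T)$ estimate for Lipschitz plants with known input gain. A related decomposition is used for robots in [3]. For stability, the worst case is understood. Following [4], Zhao, Zhu and Guo [5] proved that PID gains regulate a whole class of non-affine plants exactly when they regulate one linear member of it. That result is in the tradition of the third-order Kalman problem [6], and concerns plants without a time-varying disturbance.

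Exact ultimate bounds are classical for linear systems [7], [8]. When the impulse response is nonnegative, they reduce to a static gain, which underlies the familiar $1/K_I$ rule [9]. Positivity arguments extend to equations with separated real characteristic roots [10] and to positive systems [11], [12]. They do not cover an oscillatory nonlinear loop.

This paper shows that, for small $T$, the two issues are linked: the number of preimages and the knowledge of the damping together decide whether the worst uncertainty is linear (Theorem 1). When it is, the order estimates of [1], [2] become equalities, for plants that may be non-affine in the input. The non-oscillatory case uses the classical positivity idea. The main new step is an exact comparison over one half-oscillation of the nonlinear loop (Lemma 4). It is complemented by a perturbation showing that uncertain damping breaks the comparison.

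We use the following notation: $\mathrm D=d/dt$, $a^\pm=\max(\pm a,0)$, $*$ is convolution, and $\|h\|_1=\int_0^\infty|h|$. Differential relations hold almost everywhere. "Eventually" means beyond a time that may depend on the solution. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $k_p$, $k_d$, $g$ and a bound on the position and velocity slopes.

## II. PROBLEM FORMULATION

Consider the plant
$$\ddot q=u+d(q,\dot q,u,t),\tag{1}$$
where $d$ is the lumped uncertainty and disturbance (LUD). For a $C^3$ reference $q_d$, put $\tilde q=q_d-q$ and apply
$$u=\ddot q_d+v,\qquad v=K_P\tilde q+K_D\dot{\tilde q}+K_I\int_0^t\tilde q.\tag{2}$$
The gains are given by the mapping of [1], [2],
$$K_P=k_p+\frac{k_d}{T},\qquad K_D=k_d+\frac1T,\qquad K_I=\frac{k_p}{T},\tag{3}$$
with $k_p,k_d,T>0$. In error coordinates the LUD is
$$d_e(\tilde q,\dot{\tilde q},v,t)=d(q_d-\tilde q,\ \dot q_d-\dot{\tilde q},\ \ddot q_d+v,\ t).$$
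A *slope* is a difference quotient in one argument, with the others fixed.

**Assumption 1**: The LUD is locally Lipschitz. Its slopes in $q$, $\dot q$ and $u$ lie in $[\underline a_1,\bar a_1]$, $[\underline a_2,\bar a_2]$ and $[\underline b,\infty)$, respectively, where $g=1+\underline b>0$. The slopes of $d_e$ in $t$ lie in $[-W,W]$, where $W>0$.

For a constant reference, the last condition simply bounds the slopes of $d$ in $t$. For the linear LUD $d=a_1q+a_2\dot q+bu+w(t)$ of [1], it reads $|a_1\dot q_d+a_2\ddot q_d+b\dddot q_d+\dot w|\le W$. Put $L_i=\bar a_i-\underline a_i$. Thus $L_2=0$ means that the damping is linear and known.

The worst-case ultimate bound is
$$U=\sup\ \limsup_{t\to\infty}|\tilde q(t)|,\tag{4}$$
where the supremum is over all initial states and all LUDs satisfying Assumption 1. Let $U_{\rm lin}$ be the same supremum over the linear ones. We study two problems.

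P1: deciding when $U=U_{\rm lin}$.

P2: computing $U$, so that $T$ can be chosen for a prescribed accuracy.

## III. THE WORST-CASE BOUND: REDUCTION, EXACT VALUE AND TUNING

### A. The inverse mapping at a corner plant

Call the linear plant with $(a_1,a_2,b)=(\bar a_1,\underline a_2,\underline b)$ the *corner plant*. It has the largest admissible damping, whereas the plant that decides stability in [5] has the smallest. Define
$$\chi(s)=s^3+(gK_D-\underline a_2)s^2+(gK_P-\bar a_1)s+gK_I,\qquad E=\frac{W}{gK_I}=\frac{WT}{gk_p}.\tag{5}$$
Write
$$d_e=-\bar a_1\tilde q-\underline a_2\dot{\tilde q}+\underline b\,v+\psi(\tilde q,\dot{\tilde q},v,t),\tag{6}$$
and let $F(t)$ be the value of $\psi$ along a solution. We differentiate $\ddot{\tilde q}=-v-d_e$ and split the increments of $F$ one argument at a time. This gives
$$\chi(\mathrm D)\tilde q=-\dot F,\qquad \dot F=\alpha_1\dot{\tilde q}-\alpha_2\ddot{\tilde q}+\alpha_3\dot v+\alpha_4,\tag{7}$$
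where $\alpha_1(t)\in[0,L_1]$, $\alpha_2(t)\in[0,L_2]$, $\alpha_3(t)\ge0$ and $|\alpha_4(t)|\le W$. The class is symmetric: $-\tilde q$ is a solution for the admissible function $-\psi(-\tilde q,-\dot{\tilde q},-v,t)$.

The mapping (3) is the identity
$$s^3+K_Ds^2+K_Ps+K_I=(s+1/T)(s^2+k_ds+k_p).$$
Hence, for Hurwitz $\chi$, the preimages of the *effective gains* $(gK_P-\bar a_1,\ gK_I,\ gK_D-\underline a_2)$ correspond to the real roots of $\chi$. Counted with multiplicity, there are one or three.

As $T\to0$, we have $T\chi(s)\to g(s^2+k_ds+k_p)$. So two roots stay bounded and the third is real. Comparing coefficients gives
$$\begin{gathered}\chi(s)=(s+\gamma)(s^2+2\sigma s+\nu^2),\\ \gamma=g/T+O(1),\qquad 2\sigma=k_d+O(T),\qquad \nu^2=k_p+O(T).\end{gathered}\tag{8}$$
In particular $W=\gamma\nu^2E$. The estimation error belonging to this preimage is $\eta=\ddot{\tilde q}+2\sigma\dot{\tilde q}+\nu^2\tilde q$. It satisfies
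$$\dot\eta+\gamma\eta=-\dot F,\qquad \dot v=K_D\big[\eta+O(T)\dot{\tilde q}+O(T)\tilde q\big].\tag{9}$$

In Lemmas 1–4, $T$ is sufficiently small.

**Lemma 1**: Every solution exists for all $t\ge0$, and eventually $|\tilde q|+|\dot{\tilde q}|+|\ddot{\tilde q}|\le CE$.

**Proof**: Let $X=(\tilde q,\dot{\tilde q})$. By (8), a quadratic Lyapunov norm for $s^2+k_ds+k_p$ satisfies $\mathrm D\|X\|\le-2c\|X\|+C_1|\eta|$. Put $V=\max\{\|X\|,C_1|\eta|/c\}$.

Where the first entry is the maximum, $\dot V\le-cV$. Where the second is, $\|X\|=O(|\eta|)$, so $\dot v$ has the sign of $\eta$. Then (7) and (9) give
$$\mathrm D|\eta|\le-(\gamma-C)|\eta|+\gamma\nu^2E,$$
which is at most $-c|\eta|$ when $|\eta|\ge2\nu^2E$. Thus $\dot V\le-cV$ whenever $V\ge CE$. This proves the bound and excludes finite escape. ∎

Now define
$$x=E-\tilde q,\qquad y=\ddot x+2\sigma\dot x+\nu^2x=\nu^2E-\eta,\qquad G=F+Wt,\qquad Y=\tfrac12\nu^2E.$$
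By (9) and Lemma 1, eventually
$$\dot y+\gamma y=\dot G,\qquad \dot v=K_D\big[\nu^2E-y+O(TE)\big].\tag{10}$$
So $y\le Y$ implies $\dot v>0$, and (7) yields
$$\dot y+\gamma y\ge-\alpha_1\dot x+\alpha_2\ddot x\qquad\text{wherever }y\le Y.\tag{11}$$
Call $t$ a *trough* if $\dot x(t)=0$ and $\ddot x(t)\le0$. Every local minimum of $\tilde q$ is a trough.

**Lemma 2**: Suppose $\limsup|\tilde q|>E$. Then:

1) eventually $y^-\le CT\sqrt{x^2+\dot x^2}$;

2) at every sufficiently late trough, $x\ge0$ and $y^-\le CTx$;

3) there are arbitrarily late troughs.

**Proof**: Put $r=\sqrt{x^2+\dot x^2}$. Where $y<0$, we have $|\dot r|\le C(r+y^-)$, and (11) gives $\mathrm Dy^-\le-\gamma y^-+C(r+y^-)$.

Let $Z=y^--C_2Tr$. Choose $C_2$ large and then $T$ small. Wherever $Z>0$, both $\dot Z$ and $\mathrm Dy^-$ are then at most $-\gamma y^-/2$. So $Z\le0$ persists once it holds. If it never held, then $y^-\to0$ and $r\to0$, so that $\tilde q\to E$, contrary to the hypothesis. This proves 1).

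At a trough, $y\le\nu^2x$. If $x<0$ there, then $\nu^2|x|\le y^-\le CT|x|$, which is impossible. This proves 2).

If 3) fails, $\tilde q$ is eventually monotone and converges. By symmetry we may take its limit above $E$, so $x\to x_\infty<0$. Since $\ddot x$ is bounded, $\dot x\to0$. Then 1) gives $\liminf\ddot x\ge(\nu^2-CT)|x_\infty|>0$, a contradiction. ∎

### B. The corner plant with one preimage

Let $h$ be the impulse response of $1/\chi$. The worst-case bound of the corner plant is $W\|h\|_1$, by Lemma 5 in the Appendix. Suppose $\chi$ has non-real roots, and put
$$\omega=\sqrt{\nu^2-\sigma^2},\qquad \Pi=\pi/\omega,\qquad \rho=e^{-\sigma\Pi},\qquad \delta=\gamma-\sigma,$$
$$h_2(t)=e^{-\sigma t}\frac{\sin\omega t}{\omega},\qquad S=\dot h_2+2\sigma h_2.$$
Then $S(0)=1$ and $\dot S=-\nu^2h_2$. A shift by $\Pi$ multiplies $h_2$ and $S$ by $-\rho$. Moreover,
$$\dot h+\gamma h=h_2,\qquad h(t)=\frac{e^{-\sigma t}}{\delta^2+\omega^2}\Big[e^{-\delta t}+\delta\frac{\sin\omega t}{\omega}-\cos\omega t\Big].\tag{12}$$
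Our estimates require no lower bound on $\omega$, so they include the design $k_d^2=4k_p$.

**Lemma 3**: The zeros of $h$ on $[0,\infty)$ are $\tau_k=k\Pi+\theta_k$, where $\theta_0=0$ and $0<\theta_k<4/\gamma$ for $k\ge1$. On $(\tau_k,\tau_{k+1})$ we have $(-1)^kh>0$. Furthermore,
$$W\|h\|_1=E\Big[1+2\sum_{k\ge1}\rho^kS(\theta_k)\Big],\qquad 1-CT^2\le S(\theta_k)\le1.\tag{13}$$

**Proof**: By (12), $e^{\gamma t}h$ is strictly monotone on each interval $[k\Pi,(k+1)\Pi]$. For $k\ge1$, the bracket in (12) has sign $(-1)^{k+1}$ at $k\Pi$. It has sign $(-1)^k$ at $k\Pi+4/\gamma$, where its trigonometric part is $(-1)^k(3+O(T))$. This locates the zeros.

Integrating (12) gives $\gamma\nu^2\int_{\tau_k}^{\tau_{k+1}}h=S(\tau_k)-S(\tau_{k+1})$. Since $S(\tau_k)=(-\rho)^kS(\theta_k)$, summation gives the series. The bounds on $S(\theta_k)$ follow from $\dot S=-\nu^2h_2$. ∎

### C. Closed-loop analysis with a nonlinear LUD

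In the setting of Section III-B, define $\Phi_k[f]=S(\theta_k)f+h_2(\theta_k)\dot f$. For the corner plant, an upper bound $A$ on $\Phi_{k+1}[x]$ gives the lower bound $-\rho A$ on $\Phi_k[x]$ one half-oscillation later. We show that nonlinearity in position and input causes no loss in this step.

**Lemma 4**: Suppose that $\chi$ has non-real roots, $L_2=0$ and $\limsup|\tilde q|>E$. Let $k\ge0$ and $A\ge E/2$. If eventually $\Phi_{k+1}[x]\le A$, then eventually $\Phi_k[x]\ge-\rho A$.

**Proof**: If $\dot x(t)>0$, then $\Phi_k[x]$ is smaller at the preceding zero of $\dot x$. By Lemma 2, it therefore suffices to treat late instants with $\dot x\le0$. Shift time so that such an instant is $t_f=\Pi-\theta_k$, and put $t_0=-\theta_{k+1}$. Define
$$P(t)=e^{\sigma t}\frac{\sin\omega t}{\omega},\qquad R(t)=S(-t),\qquad p(t)=(-1)^k\rho^{-k-1}h\big((k+1)\Pi-t\big).$$
Then $p$ vanishes at $t_0$ and $t_f$ and is positive between them. Also
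$$\dot P=R+2\sigma P,\qquad R=1-\nu^2\int_0^tP,\qquad \gamma p-\dot p=P,\tag{14}$$
so that $p(t)=\int_t^{t_f}e^{-\gamma(s-t)}P(s)\,ds$. The function $J=Rx-P\dot x$ satisfies
$$\dot J=-Py,\qquad J(t_0)=\Phi_{k+1}[x](t_0)\le A,\qquad J(t_f)=-\rho^{-1}\Phi_k[x](t_f).$$
Suppose, for a contradiction, that $J(t_f)>A$. Then
$$\int_{t_0}^{t_f}Py<0.\tag{15}$$

Let $t_1$ be the least point of $[0,t_f]$ such that $\dot x\le0$ on $[t_1,t_f]$. Since $\alpha_2=0$, (11) shows that $e^{\gamma t}\min(y,Y)$ is nondecreasing on this interval. As $P\ge0$ there,
$$\int_s^{t_f}Py\ge p(s)\min\{y(s),Y\},\qquad t_1\le s\le t_f.\tag{16}$$

*Step 1: $t_1=O(T)$.* If $t_1>0$, then $t_1$ is a trough. Lemma 2, (16) and the hypothesis give
$$A<J(t_f)\le\big[R(t_1)+CTp(t_1)\big]x(t_1),\qquad 0\le x(t_1)\le A/S(\theta_{k+1}).$$
So the bracket exceeds $1-CT^2$. With $I=\int_0^{t_1}P$, this means $I\le CT^2+CTp(t_1)$.

On $[0,\Pi]$ we have $\dot P\le1+2\sigma P$. Hence $p(t_1)\le CT(1+P(t_1))$ and $P(t_1)\le t_1+2\sigma I$. It follows that $I\le CT^2(1+t_1+I)$. On the other hand,
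$$I\ge\frac{1-\cos\omega t_1}{\omega^2}\ge\frac{2t_1^2}{\pi^2}.$$
Thus $I=O(T^2)$ and $t_1=O(T)$. We also obtain $p(t_1)=O(T)$, which holds for $t_1=0$ as well.

*Step 2: $y$ is small in the mean.* On $[t_0,t_1]$ we have $P=O(T)$ and $y=O(E)$, so $\int_{t_0}^{t_1}|Py|=O(T^2E)$. On $[t_1,t_f]$, Lemma 2 and the monotonicity used in (16) give $y^-(t)\le CTEe^{-\gamma(t-t_1)}$. Hence $\int_{t_1}^{t_f}Py^-=O(T^2E)$. By (15),
$$\int_{t_1}^{t_f}P|y|=O(T^2E).$$
In particular $J(t_1)\ge A-O(T^2E)$, and so $x(t_1)\ge E/3$.

Put $\ell=1/\nu<\Pi/3$. On $[0,\ell]$ we have $P(t)\ge t/2$. Splitting the next integral at $t_1+T$ therefore gives
$$\int_{t_0}^{\ell}|y|=O(TE).\tag{17}$$

*Step 3: the error and the feedback reach their running maxima together.* For $t\in[t_1,\ell]$, variation of constants, (17) and $\dot x(t_1)\le0$ yield
$$x(t)\le S(t-t_1)x(t_1)+O(TE).$$
If $t\ge\ell/2$, then $S(t-t_1)\le1-c$. On $[t_0,t_1]$ we have $x=x(t_1)+O(TE)$, and $x$ is nonincreasing on $[t_1,t_f]$. Consequently
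$$\tilde q(t)=\max_{[t_0,t]}\tilde q\qquad\text{for every }t\in[\ell/2,\ell].$$

Let $t_2$ maximize $\beta(t)=v(t)/K_D-\frac34\nu^2Et$ on $[t_0,\ell]$. By (10), $\dot\beta=\frac14\nu^2E-y+O(TE)$, so (17) forces $t_2\ge\ell/2$. Maximality gives $v(t_2)=\max_{[t_0,t_2]}v$. It also gives $\dot\beta(t_2)\ge0$, and hence $y(t_2)\le Y$.

*Step 4: comparison.* Since $L_2=0$, the function $\psi+Wt$ depends only on $(\tilde q,v,t)$ and is nondecreasing in each argument. By Step 3, $G(t_2)\ge G(t)$ for all $t\in[t_0,t_2]$.

From (12),
$$p(t)=\frac{e^{\sigma t}}{\delta^2+\omega^2}\Big[\delta\frac{\sin\omega t}{\omega}+\cos\omega t+(-1)^ke^{-\delta((k+1)\Pi-t)}\Big].$$
On $[t_0,\ell]$ this gives $\gamma\dot p=\dot P+O(T)\ge\cos1-O(T)>0$. Integrating by parts with (10) and (14), we find
$$p(t_2)y(t_2)+\int_{t_0}^{t_2}Py=\int_{t_0}^{t_2}p\dot G=\int_{t_0}^{t_2}\dot p\,[G(t_2)-G]\ge0.$$
Together with (16) at $s=t_2$, this contradicts (15). ∎

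We can now answer P1.

**Theorem 1**: Fix $k_p,k_d>0$ and the position, velocity and input slope bounds of Assumption 1. There is $\bar T>0$, independent of $W$ and $q_d$, such that the following hold for (1)–(3) whenever $0<T<\bar T$.

1) If $\chi$ has only real roots, then
$$U=U_{\rm lin}=E=\frac{WT}{gk_p}.$$

2) If $\chi$ has non-real roots and $L_2=0$, then
$$U=U_{\rm lin}=W\|h\|_1>E.$$

3) If $\chi$ has non-real roots and $L_2>0$, then
$$E<W\|h\|_1\le U_{\rm lin}<U\le(1+CT)\,W\|h\|_1.$$

**Proof**: Lemma 5 gives $E\le W\|h\|_1\le U_{\rm lin}\le U$. For non-real roots, the first inequality is strict by (13). For the upper bounds, it suffices to consider a solution with $\limsup|\tilde q|>E$.

*Statement 1).* Write $s^2+2\sigma s+\nu^2=(s+r_1)(s+r_2)$, where $c\le r_i\le C$. Put $y_1=x$, $y_2=\dot x+r_1x$ and $y_3=y+y_2$. Then
$$\dot y_1=y_2-r_1y_1,\qquad \dot y_2=y_3-(1+r_2)y_2.$$
Wherever $y\le Y$, (11) gives
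$$\dot y_3\ge(\alpha_1r_1+\alpha_2r_1^2)\,y_1+(\gamma+O(1))\,y_2-(\gamma+O(1))\,y_3.$$
All off-diagonal coefficients in these three relations are nonnegative.

By Lemma 2, $V=y_1^-+y_2^-+y_3^-$ vanishes at a late trough. If $y_3<0$, then $y\le V$. Hence $\dot V\le C\gamma V$ as long as $V\le Y$, and Gronwall's inequality keeps $V=0$. So eventually $\tilde q\le E$, and by symmetry $|\tilde q|\le E$. This contradicts the choice of the solution, and therefore $U=E$.

*Statement 2).* Let $M_k=\limsup|\Phi_k[\tilde q]|$. By Lemma 1, $M_k\le CE$. Since $\Phi_k[x]=S(\theta_k)E-\Phi_k[\tilde q]$, Lemma 4 applies with any $A>S(\theta_{k+1})E+M_{k+1}$. Applying it also to $-\tilde q$ gives
$$M_k\le S(\theta_k)E+\rho S(\theta_{k+1})E+\rho M_{k+1}.$$
Iteration and (13) yield $\limsup|\tilde q|=M_0\le W\|h\|_1$.

*Statement 3), upper bound.* Lemma 2, applied to $\pm\tilde q$, gives $|\eta|\le(1+CT)\nu^2E$ eventually. Since $\nu^2\|h_2\|_1=(1+\rho)/(1-\rho)$, we obtain from (13) that
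$$U\le(1+CT)E\,\frac{1+\rho}{1-\rho}\le(1+C'T)\,W\|h\|_1.$$

*Statement 3), strict inequality.* Apply 1) and 2) to each subclass with a fixed velocity slope $a_2$; the threshold on $T$ is uniform in $a_2$. They show that $U_{\rm lin}$ is the supremum over the plants $(\bar a_1,a_2,\underline b)$. By continuity it is attained at some $a_2^*$. Since $U_{\rm lin}>E$, that plant has non-real closed-loop roots. For the rest of the proof, $\chi$, $h$ and the related quantities refer to this plant, and constants may depend on $T$ and $W$.

Let $f_*(t)=W\operatorname{sgn}h(-t)$ for $t<0$, and $f_*(t)=0$ otherwise. The bounded $C^2$ response $\xi=h*f_*$ attains its maximum $U_{\rm lin}$ at $t=0$. Put $\zeta(\tau)=\dot\xi(-\tau)$. We need three facts.

(a) *$\zeta(0)=0$, and $\zeta'>0$ on $(0,\Pi/2]$.* Maximality gives $\zeta(0)=0$ and $\zeta'(0)\ge0$. Let $\eta_*=\ddot\xi+2\sigma\dot\xi+\nu^2\xi$. Then $\gamma\eta_*$ is an exponentially weighted average of the past of $f_*$, so it is less than $W$. Hence, on $(0,\tau_1)$,
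$$\zeta''-2\sigma\zeta'+\nu^2\zeta=W-\gamma\eta_*(-\tau)>0.$$
The impulse response of this equation is $P$, and $\dot P>0$ on $[0,\Pi/2]$. Variation of constants proves (a).

(b) *$\zeta(\tau_1)<0$.* We have $\Phi_1[h]=-\rho^{-1}h(\cdot+\tau_1)$, because both sides solve $\chi(\mathrm D)f=0$ and, by (12), have the same three initial values. So the input $f_*$ gives $\Phi_1[\xi]$ its least possible value at $t=-\tau_1$. Now $S(\theta_1)\xi$ is an exponentially weighted average of the past of $\Phi_1[\xi]$. That past is not constant, since $f_*$ keeps switching. Thus $S(\theta_1)\xi>\Phi_1[\xi]$ at $-\tau_1$, which proves (b).

(c) *$\dot h<0$ on $[\Pi/2,\tau_1]$.* On $[\Pi/2,\Pi]$ this follows from
$$(\delta^2+\omega^2)\dot h=-\gamma e^{-\gamma t}+e^{-\sigma t}\Big[\gamma\cos\omega t-(\sigma\gamma-\nu^2)\frac{\sin\omega t}{\omega}\Big].$$
On $[\Pi,\tau_1]$ it follows from $\dot h=h_2-\gamma h$.

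If $a_2^*<\bar a_2$, let $\varphi(s)=\min(1,s^-)$. Otherwise let $\varphi(s)=\min\{1,(s-\zeta(\Pi/2))^+\}$. By (a) and (b), $\varphi(\zeta)$ vanishes on $[0,\Pi/2]$ and is positive somewhere in $(\Pi/2,\tau_1)$. By (c),
$$I_*=-\int_0^{\tau_1}\dot h\,\varphi(\zeta)\,d\tau>0.$$

For small $\epsilon>0$, let $m$ equal $1$ on $[-\tau_1,0]$, fall linearly to $0$ on the two adjacent intervals of length $\epsilon/W$, and vanish elsewhere. Let $f=0$ on these two intervals and $f=f_*$ elsewhere. Restrict $m$ and $f$ to $[-N,1]$, extend them periodically, and take
$$d_e=-\bar a_1\tilde q-a_2^*\dot{\tilde q}+\underline b\,v-\int_0^tf+\epsilon\,m(t)\varphi(\dot{\tilde q}).$$
The slopes of $d$ in $\dot q$ lie in $[a_2^*,a_2^*+\epsilon]$ for the first choice of $\varphi$, and in $[a_2^*-\epsilon,a_2^*]$ for the second. Also $|f|+\epsilon|\dot m|\le W$. So this LUD is admissible.

Up to decaying terms,
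$$\tilde q=h*f-\epsilon\,\dot h*[m\varphi(\dot{\tilde q})],\qquad \dot{\tilde q}=\dot h*f+O(\epsilon),$$
uniformly in $N$. On late copies of $[-\tau_1,0]$ we thus have $\dot{\tilde q}=\dot\xi+O(\epsilon)+o(1)$, where $o(1)\to0$ as $N\to\infty$. At the right end of such a copy, the change from $f_*$ to $f$ on the left ramp costs only $O(\epsilon^2)$, because $h(\tau_1)=0$. Therefore
$$\limsup\tilde q\ge U_{\rm lin}+\epsilon I_*-O(\epsilon^2)-o(1).$$
Choosing $\epsilon$ small and then $N$ large gives $U>U_{\rm lin}$. ∎

All lower bounds above use the input slope $\underline b$. The theorem is therefore unchanged if the input slope is also bounded above, as it is in [1]. The next result expresses the cases through the nominal design.

**Corollary 1**: Put $\mu=k_d/2$. Under Assumption 1 and for sufficiently small $T$, we have $U=WT/(gk_p)$ if and only if
$$k_d^2>4k_p,\qquad\text{or}\qquad k_d^2=4k_p\ \text{ and }\ \Delta:=\underline b\mu^2-\underline a_2\mu+\bar a_1\le0.$$
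Moreover,
$$\lim_{T\to0}\frac{gk_pU}{WT}=\begin{cases}1,&k_d^2\ge4k_p,\\[4pt] \coth\dfrac{\pi k_d}{2\sqrt{4k_p-k_d^2}},&k_d^2<4k_p.\end{cases}$$

**Proof**: If $k_d^2\ne4k_p$, (8) determines the type of the roots. If $k_d^2=4k_p$, then
$$\mu\Delta=\chi(-\mu)=(\gamma-\mu)\big[(\mu-\sigma)^2+\nu^2-\sigma^2\big].$$
Since $\mu-\sigma=O(T)$, the roots are real for small $T$ exactly when $\Delta\le0$. The claims now follow from Theorem 1 and (13). ∎

The lower bound $\underline a_2$ cannot be dropped, although [5] does not need it for stability. Write $\chi=s^3+c_2s^2+c_1s+c_0$. With fixed gains and $\underline a_2\to-\infty$, we have
$$\|h\|_1\ge\big|\chi\big(j\sqrt{c_0/c_2}\big)\big|^{-1}\to\infty.$$

### D. Explicit conditions and the tuning procedure

We have not computed the threshold $\bar T$. In two situations, the equality $U=E$ can be checked without it.

**Theorem 2**: Let Assumption 1 hold.

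1) Suppose $\mu=k_d/2>\sqrt{k_p}$. Then $U=E$ for every $T>0$ satisfying
$$\begin{aligned}g\Big[\frac{\mu^2-k_p}{\mu T}-2\mu^2+k_p\Big]&\ge(\bar a_1-\underline a_2\mu-\mu^2)^+,\\ g\Big[\frac\mu T+6\mu^2-k_p\Big]&\ge7\mu^2+3\bar a_2\mu-\underline a_1.\end{aligned}\tag{18}$$

2) Restrict (4) to LUDs of the form $d=\phi(q,t)+\underline a_2\dot q+\underline b\,u$, and take any PID gains for which $\chi$ is Hurwitz. Then, however large $L_1$ is, $U=E$ if and only if some root of $\chi$ with largest real part is real.

**Proof**: Constants in this proof may depend on the gains.

*Statement 1).* By (7), $\tilde q$ satisfies the closed-loop equation of the linear plant with the time-varying coefficients $a_1=\bar a_1-\alpha_1$, $a_2=\underline a_2+\alpha_2$ and $b=\underline b+\alpha_3$. Let $\chi_t$ be its frozen characteristic polynomial. Put $n_1=-\chi_t(-\mu)$ and $n_2=\chi_t(-2\mu)-\chi_t(-\mu)$. If $B_1,B_2$ denote the two brackets in (18), then
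$$n_1/\mu=(1+b)B_1+\mu^2+a_2\mu-a_1,\qquad n_2/\mu=(1+b)B_2-7\mu^2-3a_2\mu+a_1.$$
Hence $0\le n_i\le C(1+b)$.

Define $z_1=\tilde q$, $z_2=z_1+\dot z_1/\mu$ and $z_3=z_2+\dot z_2/(2\mu)$. Newton interpolation of $\chi_t$ at $-\mu$ and $-2\mu$ gives
$$2\mu^2\dot z_3=n_1(z_1-z_3)+n_2(z_2-z_3)-(1+b)K_Iz_3-\alpha_4.$$
So $\max_i|z_i|$ cannot increase while it exceeds $E$, and solutions are global. The numbers $m_i=\limsup|z_i|$ satisfy $m_1\le m_2\le m_3<\infty$.

Suppose $m_3>E$. At late times with $|z_3|\ge m_3-\epsilon$, we have
$$2\mu^2\,\mathrm D|z_3|\le(1+b)\big[C\epsilon-K_I(m_3-E)\big].$$
For small $\epsilon$ this is below a negative constant, which contradicts the definition of $m_3$. Thus $U\le E$, and Lemma 5 gives equality.

*Statement 2).* If a non-real pair is strictly dominant, $h$ changes sign and $U>E$ by Lemma 5. Otherwise $\chi$ has a root $-\lambda$ with $0<\lambda\le c_2/3$. Put $\kappa=c_1-2\lambda^2$, so that $\lambda\kappa=c_0+(c_2-3\lambda)\lambda^2>0$. Solutions are global because the system is globally Lipschitz in the state.

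Let $\vartheta(t)=E+Be^{-\epsilon t}$ with $B>0$, and redefine $x=\vartheta-\tilde q$. Then $\chi(\mathrm D)x=\mathrm D[\Gamma(x,t)]$, where
$$\Gamma(x,t)=\psi(\vartheta(t)-x,t)+\int_0^t\chi(\mathrm D)\vartheta.$$
This function is nonincreasing in $x$. It is nondecreasing in $t$ once $\epsilon$ is so small that $\chi(-\epsilon)\ge L_1\epsilon$. Consider the following indefinite function of Lur'e–Popov type (cf. [13]):
$$V=x\ddot x+(c_2-2\lambda)x\dot x-\tfrac12\dot x^2+\tfrac\kappa2x^2+\int_0^x[\Gamma(s,t)-\Gamma(x,t)]\,ds.$$
While $x\ge0$, the integral is nonnegative and its derivative is at least $-x\,\chi(\mathrm D)x$. Consequently
$$\dot V+2\lambda V\ge(c_2-3\lambda)(\dot x+\lambda x)^2\ge0.$$
Since $V(0)\ge(\kappa/2-O(\epsilon))B^2-O(B)$ for a given solution, we can arrange $x(0)>0$ and $V(0)>0$. At a first zero of $x$ we would have both $V>0$ and $V=-\dot x^2/2$. Hence $\tilde q<\vartheta$ for all $t$. Symmetry and Lemma 5 give $U=E$. ∎

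For a prescribed accuracy $\varepsilon$, P2 can thus be solved in three steps.

Step 1. Choose nominal gains with $k_d^2>4k_p$.

Step 2. Choose $T$ satisfying (18) and $T\le gk_p\varepsilon/W$.

Step 3. Compute the PID gains from (3).

Within the range (18), the last inequality in Step 2 is necessary as well as sufficient for $U\le\varepsilon$.

## IV. EXAMPLES

Table I evaluates Corollary 1 for the three nominal designs used in [1].

**TABLE I. Worst-case behavior for small $T$**

| $(k_p,k_d)$ | $\lim gk_pU/(WT)$ | $U=U_{\rm lin}$ exactly when |
|---|---|---|
| $(1,2)$ | $1$ | $L_2=0$ or $\underline b-\underline a_2+\bar a_1\le0$ |
| $(6,4)$ | $\approx1.024$ | $L_2=0$ |
| $(2,1.5)$ | $\approx1.326$ | $L_2=0$ |

Next consider a pendulum with a nonlinear actuator and a constant reference,
$$\ddot q=-\sin q-\dot q+u+u^3+w(t),\qquad|\dot w|\le W.$$
Here $\bar a_1=-\underline a_1=1$, $\underline a_2=\bar a_2=-1$ and $g=1$. For any nominal design and small $T$, its ultimate error cannot exceed the worst case of the linear plant $\ddot q=q-\dot q+u+w$. For $(k_p,k_d)=(2,4)$, condition (18) reduces to $T\le1/6$. The exact bound for the whole class is then $WT/2$.

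## V. CONCLUSIONS

We have determined, under Assumption 1 and for small $T$, when linear uncertainties give the worst ultimate error of PID control with gain mapping. If the effective gains have three preimages, the bound is exactly $W/(gK_I)$. If they have one, the linear model remains exact when the damping is linear and known, and it underestimates the error otherwise. In that last case we have found $U$ only up to a factor $1+O(T)$. Its exact value, and the extension of Theorem 1 beyond small $T$, remain open.

## APPENDIX

The following fact is classical [7].

**Lemma 5**: Let $\chi$ be a monic Hurwitz cubic, and let $h$ be the impulse response of $1/\chi$. Over all solutions of $\chi(\mathrm D)\tilde q=f$ with measurable $|f|\le W$, the supremum of $\limsup|\tilde q|$ is $W\|h\|_1$. It is at least $W/\chi(0)$, with equality exactly when $h\ge0$.

**Proof**: Up to a decaying term, $\tilde q=h*f$, which gives the upper bound. Repeating $W\operatorname{sgn}h(-t)$, $-N\le t<0$, periodically and letting $N\to\infty$ gives the lower bound. Finally, $\int_0^\infty h=1/\chi(0)$. ∎
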